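# The smallest arc formulations of the cardinality constrained multi-cycle and multi-chain problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many constraints an integer program needs to express the Cardinality Constrained Multi-cycle Problem (CCMcP) of kidney exchange in the arc variables alone. On the complete digraph with $n$ vertices and a fixed cycle cap $K$, the formulation of Roth, Sönmez and Ünver has about $n^{K+1}$ constraints. Mak-Hau reduced this to about $n^K$. We prove that, for every fixed $K\ge3$, the smallest possible order is $n^{K-1}$.

More generally, for all $3\le K<n$, the least number of constraints that eliminate the long cycles lies between $(cn)^{K-1}$ and $n^{K-1}$, where $c>0$ is an absolute constant. The lower bound allows arbitrary real coefficients. At $K=n-1$ the number is $n!/2^{O(n)}$, whereas $2^{O(n)}$ constraints suffice for the Travelling Salesman Problem. We also treat the Cardinality Constrained Cycle and Chain Problem (CCCCP), with separate cycle and chain variables on a complete pool of $n$ pairs and $\Omega(n)$ altruistic donors. For fixed caps $K,L\ge3$, its smallest formulation has $\Theta(n^{\max\{K-1,L-2\}})$ constraints.

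**Keywords:** integer programming, relaxation complexity, polyhedral analysis, cardinality constrained cycles and chains, kidney exchange

## 1. Introduction

We begin with the two problems. Let $D=(V,A)$ be a digraph with arc weights. A *packing* is a possibly empty set of vertex-disjoint directed cycles, and a *$k$-cycle* is a cycle with $k$ vertices. A packing is *feasible* if none of its cycles has more than $K$ vertices. The CCMcP asks for a feasible packing of maximum weight.

In the CCCCP the vertices are divided into two sets $N$ and $P$, and no arc enters $N$. A solution may also contain *chains*, which are paths that start in $N$. Each chain has at most $L$ vertices, its first vertex included, and all cycles and chains are vertex-disjoint.

### 1.1 The Kidney Exchange Problem

In kidney exchange, a vertex of $P$ is a patient with an incompatible donor, a vertex of $N$ is an altruistic donor, and an arc is a possible transplant. The transplants of a cycle normally take place simultaneously, which is the reason for the cap $K$. Mak-Hau [12] and Barkel et al. [6] survey the models in use.

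### 1.2 State-of-the-art formulations

The arc formulation of Roth et al. [14] has one binary variable per arc and one constraint per path on $K+1$ vertices. Mak-Hau [13] found several classes of facet-defining constraints for it. One class, Constraint (8) of [13], needs only the paths on $K$ vertices. It was by far the fastest in her experiments with $K=3$, and she suggested its smaller size as the likely reason. This raises the question of how much smaller an arc formulation can be. We know of no earlier one with $o(n^K)$ constraints for fixed $K\ge3$.

Other models change the variables. The cycle formulation [1, 14] has a variable for each feasible cycle. The models of Constantino et al. [7] and Dickerson et al. [9] use copies of the digraph and have size polynomial in both $n$ and $K$. Our lower bounds concern only the original arc variables, so they measure what those additional variables save.

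### 1.3 A brief review of literature on the size of integer programs

Jeroslow [10] showed that $2^{d-1}$ inequalities are needed to separate the even vectors of $\{0,1\}^d$ from the odd ones. Kaibel and Weltge [11] defined the *relaxation complexity* of a set of integer points as the least number of facets of a polyhedron with exactly those integer points. They proved that it is $2^{\Theta(n)}$ for the symmetric and asymmetric Travelling Salesman Problems.

Their tool is a *hiding set*, a set of infeasible points of which a valid inequality can remove at most one. Averkov et al. [5] study refinements of this bound. We use the same counting principle in probabilistic form: we construct a random infeasible packing that every valid inequality is unlikely to remove.

One of our lemmas concerns halfspaces that contain permutations of only one sign. The closest work we know is that of Cunningham and Wang [8], who found large classes of facets of the even permutation polytope. A count of facets does not give a lower bound for an integer program, which may omit most facets and may use other inequalities.

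### 1.4 Contributions and outline of paper

In Section 2 we give an arc formulation of the CCMcP with one constraint per path on $K-1$ vertices. For $K=3$ this is one constraint per arc. We then prove that on the complete digraph its size is optimal up to a factor $2^{O(K)}$, for all $3\le K<n$. In Section 3 we determine the optimal order for the CCCCP on complete pools, for fixed caps $K,L\ge3$ and linearly many altruistic donors. Section 4 compares constraint counts, and Section 5 lists open questions.

## 2. The Cardinality Constrained Multi-cycle Problem

In this section we define the size of an arc formulation, present the smaller formulation, and prove the lower bound. As in [13], $D$ is the complete loopless digraph on $V=\{1,\dots,n\}$. Throughout, $3\le K<n$ and $k=K+1$.

### 2.1 The arc formulation

The incidence vectors of packings are the vectors $x\in\{0,1\}^A$ satisfying

$$\sum_{j\ne i}x_{ij}\le1,\qquad \sum_{j\ne i}x_{ij}=\sum_{j\ne i}x_{ji},\qquad \forall i\in V. \tag{1}$$

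For a vector $a\in\mathbb R^A$ and a set of arcs $H$, write $a(H)=\sum_{(i,j)\in H}a_{ij}$. We identify paths, cycles and packings with their arc sets. A linear inequality is *valid* if every feasible packing satisfies it.

**Definition 1.** An *arc formulation* is a set of valid inequalities in $x$, with real coefficients, such that every infeasible packing violates at least one of them. Let $\mu(n,K)$ be the least number of inequalities in an arc formulation.

Constraints (1) and the binary restrictions are not counted. The relaxation complexity of the set of feasible packings lies between $\mu(n,K)$ and $\mu(n,K)+n^2$. For the upper bound, add (1) and $x\ge0$. For the lower bound, the feasible packings have affine dimension $(n-1)^2$ [13, Proposition 1], so their affine hull is the whole solution space of the equations in (1). Every infeasible packing must therefore be removed by a facet.

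### 2.2 Valid constraints and a smaller formulation

Mak-Hau's constraint says that a path on $K$ vertices must be closed by the arc back to its start. We use a path that is one vertex shorter and compare numerical labels of its predecessor and successor.

**Lemma 1.** Let $\rho=(i_1,\dots,i_{K-1})$ be a simple path and let $\lambda\in[0,1]^V$. The following constraint is valid:

$$x(\rho)+\sum_{j\notin V(\rho)}\lambda_j\,\bigl(x_{i_{K-1},j}-x_{j,i_1}\bigr)\le K-2. \tag{2}$$

*Proof.* The sum over $j$ is at most 1, so (2) holds if $x(\rho)\le K-3$. Otherwise $\rho$ lies on a cycle with $K-1$ or $K$ vertices. In the first case every term of the sum is zero. In the second case the predecessor and successor of $\rho$ coincide, and their contributions cancel. □

**Theorem 1.** With $\lambda_j=j/n$, Constraints (2) for all simple paths on $K-1$ vertices form an arc formulation. Hence

$$\mu(n,K)\le n(n-1)\cdots(n-K+2)\le n^{K-1}.$$

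There is also an arc formulation with at most $n^{K-1}\lceil\log_2n\rceil$ constraints whose left-hand coefficients all lie in $\{0,1,-1\}$.

*Proof.* Suppose that a packing satisfies (2) for a given $\lambda$ and all $\rho$, and contains a cycle $(v_0,\dots,v_{r-1})$ with $r>K$. Read indices modulo $r$. For the path $(v_{s+1},\dots,v_{s+K-1})$, Constraint (2) becomes $\lambda_{v_{s+K}}\le\lambda_{v_s}$. The two sides have the same sum over $s$, so equality holds for every $s$. In particular, the distinct vertices $v_0$ and $v_K$ have the same label. This is impossible for $\lambda_j=j/n$.

For the last statement use $\lceil\log_2n\rceil$ label vectors, where the $h$-th assigns to $j$ the $h$-th binary digit of $j-1$. One of them distinguishes $v_0$ from $v_K$. □

On an incomplete digraph, the same proof shows that only the paths present in the digraph are needed.

### 2.3 The lower bound

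**Theorem 2.** There is an absolute constant $c>0$ such that $\mu(n,K)\ge(cn)^{K-1}$ for all $3\le K<n$.

Packings consisting of a single $k$-cycle are too easy to remove. For example, divide $V$ into $k$ nearly equal classes in cyclic order. Give coefficient 1 to arcs from one class to the next and $-K$ to all other arcs. With right-hand side 0, this inequality is valid, and for fixed $K$ it removes a constant fraction of all $k$-cycles.

We therefore combine a random $k$-cycle with a random background of 2-cycles. Section 2.3.1 shows that a valid inequality removes few orderings of any given vertex set. Section 2.3.2 bounds the number of vertex sets on which it can remove any ordering. Section 2.3.3 introduces the background and combines the two bounds.

#### 2.3.1 Cycles on a given vertex set

We use the Lovász Local Lemma [3, Chapter 5] in the following form. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $d$ of the others. If $ep(d+1)\le1$, then with positive probability none of them occurs.

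The case distinction in the next proof is familiar from sunflower arguments (see [4]). The use of a random colouring to find even cycles is due to Alon and Linial [2].

**Lemma 2.** Let $a$ be a real $r\times r$ matrix, let $b\in\mathbb R$, and write $a(\pi)=\sum_i a_{i,\pi(i)}$. If all permutations in $\mathcal H=\{\pi:a(\pi)>b\}$ have the same sign, then $|\mathcal H|\le80^r$.

*Proof.* We use induction on $r$. The case $r=1$ is trivial, and we may assume $\mathcal H\ne\emptyset$.

Suppose first that, for some $i$ and $j$, at least $|\mathcal H|/80$ members of $\mathcal H$ map $i$ to $j$. Delete row $i$ and column $j$, and replace $b$ by $b-a_{ij}$. The permutations above the new threshold correspond exactly to those members, with all signs multiplied by $(-1)^{i+j}$. Induction gives $|\mathcal H|/80\le80^{r-1}$.

Otherwise, the average $M$ of the permutation matrices in $\mathcal H$ has all entries below $1/80$. We derive a contradiction.

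The matrices with entries in $[0,1]$ and all row and column sums 80 form an integral polytope, by total unimodularity. It contains $80M$. Hence it contains a 0/1 matrix $G$ with $\langle a,G\rangle\ge80\langle a,M\rangle>80b$.

Permute the columns so that the identity maximises $a(\pi)$. This multiplies all signs by the same factor. Put $\Delta=a(\mathrm{id})-b>0$. Duality for the Assignment Problem gives numbers $u_i,v_j$ such that the *costs* $\bar a_{ij}=u_i+v_j-a_{ij}$ are nonnegative and vanish on the diagonal. Then

$$\pi\in\mathcal H\iff\bar a(\pi)<\Delta,\qquad\text{and}\qquad\langle\bar a,G\rangle<80\Delta.$$

Row $i$ of $G$ has at least 79 ones off the diagonal. Let $\Gamma_i$ be the set of columns of the 40 cheapest, and let $\gamma_i$ be the largest cost among these 40. At least 40 ones in the row cost $\gamma_i$ or more, so

$$\sum_i\gamma_i\le\langle\bar a,G\rangle/40<2\Delta.$$

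Colour the indices independently and uniformly with four colours. The event that $\Gamma_i$ misses a colour has probability at most $4(3/4)^{40}$. Each index lies in at most 80 of the sets $\Gamma_i$, so each such event is mutually independent of all but at most $40\cdot79=3160$ others. Since $e\cdot4(3/4)^{40}\cdot3161<1$, there is a colouring in which every $\Gamma_i$ contains all four colours.

Start at an index of colour 1 and repeatedly step from the current index $i$ to a member of $\Gamma_i$, alternating between colours 2 and 1. The first repetition closes a cycle of even length. Colours 3 and 4 give a second even cycle, disjoint from the first. Their total cost is at most $\sum_i\gamma_i<2\Delta$, so one of them costs less than $\Delta$. With all other indices fixed, that cycle is an odd permutation in $\mathcal H$. The identity also lies in $\mathcal H$, a contradiction. □

In particular, at least $r!/(2\cdot80^r)$ inequalities are needed to separate the even permutation matrices of order $r\ge2$ from the odd ones. We need the following consequence.

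**Lemma 3.** Let $ax\le b$ be valid, let $U$ be a set of $k$ vertices, and let $\beta$ be a feasible packing that avoids $U$. At most $80^k$ cycles $Z$ with vertex set $U$ satisfy $a(\beta)+a(Z)>b$.

*Proof.* Set $a_{ii}=0$. A permutation of $U$ that is not a single $k$-cycle gives a feasible packing, so its weight is at most $b-a(\beta)$. All $k$-cycles have the same sign, and Lemma 2 applies. □

#### 2.3.2 The number of vertex sets

We first give a counting lemma, which is used again in Section 3.

**Definition 2.** Suppose that each vertex has a *list*, that is, a sequence of distinct vertices. Let $d\ge1$ and $S\subseteq U$. A vertex $v\in U$ *sees* $p\in U$ if $p$ is on the list of $v$ and is preceded there by fewer than $d$ vertices outside $U$. The set $U$ is *$d$-generated* by $S$ if each of its vertices can be reached from $S$ by steps from a vertex to one that it sees.

**Lemma 4.** For given lists and a given $S$, at most $2^{(d+1)r}$ sets of size $r$ are $d$-generated by $S$.

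*Proof.* We recover $U$ by asking membership questions. Initially the vertices of $S$ are marked. Take the smallest marked vertex not yet processed and scan its list, skipping marked vertices. For each other vertex, ask whether it lies in $U$, and mark it if it does. Stop the scan at its $d$-th negative answer or at the end of the list. Repeat until all marked vertices have been processed.

The final marked set is $U$. There are at most $r$ positive and $dr$ negative answers. The sequence of answers, padded to length $(d+1)r$, determines the run and hence $U$. □

The next lemma is the main step. If a $k$-cycle is heavier than every feasible packing, few of its vertices can have good substitutes, because substitutes would let us split it into short cycles with little loss.

**Lemma 5.** Let $a\in\mathbb R^A$, let $B$ be a nonempty set of $m$ vertices, and let $\omega$ be the maximum weight of a feasible packing in $B$. Let $\theta\ge0$ and $t\ge k$, and suppose that at most $tm$ of the 2-cycles in $B$ have weight less than $-\theta$. Call a $k$-cycle $Z$ in $B$ *heavy* if $a(Z)>\omega+24\theta$. Then the number of vertex sets of heavy cycles is at most

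$$2tm^2\,(4400\,t/k)^k.$$

*Proof.* If $m<100t$, the bound follows from $\binom mk\le(em/k)^k$. Assume $m\ge100t$. All vertices below belong to $B$.

**Step One: a scale.** Call a cycle *small* if it has two or three vertices. Small cycles are feasible. Let $\tau$ be the least number with $\tau\ge\theta$ for which there are no $k+32$ disjoint small cycles each of weight greater than $\tau$. We claim that

$$a(\sigma)<a(Z)-24\tau \tag{3}$$

for every heavy $Z$ and every feasible packing $\sigma$ that covers at most $k+8$ vertices.

If $\tau=\theta$, this follows from $a(\sigma)\le\omega$. If $\tau>\theta$, there are $k+32$ disjoint small cycles each of weight at least $\tau$. At least 24 of them avoid $\sigma$, so $a(\sigma)+24\tau\le\omega<a(Z)$.

**Step Two: exceptional vertices.** Let $W_1$ be the vertex set of a maximal family of disjoint small cycles of weight greater than $\tau$. As $t\ge k\ge4$, we have $|W_1|\le3(k+31)\le27t$.

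Let $F$ be the undirected graph of pairs whose 2-cycle has weight less than $-\tau$. It has at most $tm$ edges. The set $W_2$ of vertices with degree greater than $m/8$ in $F$ therefore has size at most $16t$. Fewer than $m/2$ vertices have degree greater than $4t$, so there is a vertex $o\notin W_1$ of degree at most $4t$.

Let $W$ consist of $W_1$, $W_2$, the vertex $o$ and its neighbours in $F$. Then $|W|\le50t\le m/2$.

Put $\phi_o=0$ and $\phi_q=a_{oq}$ for $q\ne o$, and replace each $a_{pq}$ by $a_{pq}+\phi_p-\phi_q$. This changes the weight of no cycle, and it makes $a_{oq}=0$ for all $q\neq o$. For distinct $p,q\notin W$ we now have

$$a_{pq}\le2\tau,\qquad\text{and}\qquad a_{pq}\ge-3\tau\ \text{ if }\{p,q\}\notin F. \tag{4}$$

Indeed, $a_{qo}\ge-\tau$ because $\{o,q\}\notin F$. The 3-cycle $(o,p,q)$ avoids $W_1$, so $a_{pq}+a_{qo}\le\tau$. This gives the first bound. The second follows from $a_{pq}+a_{qp}\ge-\tau$ and $a_{qp}\le2\tau$.

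**Step Three: splitting a heavy cycle.** The list of a vertex $v$ consists of all $u\notin W\cup\{v\}$, in a fixed order of nonincreasing $a_{uv}$. Let $Z$ be a heavy cycle with vertex set $U$, and let $p^+$ denote the successor of $p$ on $Z$. Call $p\in U\setminus W$ *loose* if at least four vertices outside $U$ precede it on the list of $p^+$.

Suppose that $p_1,\dots,p_j$ are loose vertices in cyclic order, with $j\in\{3,4\}$ and $p_{j+1}=p_1$. Let $\ell_i$ be the number of arcs of $Z$ from $p_i$ to $p_{i+1}$. We show that some $\ell_i$ exceeds $k-3$.

Assume not. By looseness we can choose distinct vertices $u_1,\dots,u_j\notin U\cup W$ with $a_{u_i,p_i^+}\ge a_{p_i,p_i^+}$. Next choose distinct vertices $g_1,\dots,g_j$ outside $U\cup W\cup\{u_1,\dots,u_j\}$ such that $g_i$ is adjacent in $F$ to neither $p_{i+1}$ nor $u_i$. This is possible, since each choice excludes at most $m/2+2(m/8)+k+7<m$ vertices.

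For each $i$ form the cycle

$$u_i\to p_i^+\to\cdots\to p_{i+1}\to g_i\to u_i,$$

which follows $Z$ from $p_i^+$ to $p_{i+1}$. It has $\ell_i+2\le K$ vertices. These cycles are disjoint and cover $k+2j\le k+8$ vertices. Compared with $Z$, they replace each arc $(p_i,p_i^+)$ by one that is at least as heavy. They also add $2j\le8$ arcs, each of weight at least $-3\tau$ by (4). Their total weight is thus at least $a(Z)-24\tau$, contradicting (3).

The $\ell_i$ are positive and sum to $k$. For $j=4$ none can exceed $k-3$, so $Z$ has at most three loose vertices. If it has exactly three, two of the $\ell_i$ equal 1, and the loose vertices are consecutive, say $p\to p'\to p''$.

In that case $\{p,p''\}\in F$. Otherwise, replacing these two arcs by $(p,p'')$ would give a $K$-cycle of weight at least $a(Z)-7\tau$ by (4), again contradicting (3).

**Step Four: counting.** Let $S$ be the set of loose vertices of $Z$, or any single vertex of $Z$ if none is loose. Then $S$ has one or two elements, or is a triple containing an edge of $F$. There are at most $m^2+tm^2\le2tm^2$ such sets.

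With $z=k/(50t)\le1$, the number of possibilities for $U\cap W$ is at most

$$\sum_{i\le k}\binom{|W|}{i}\le z^{-k}(1+z)^{|W|}\le(50et/k)^k.$$

Each $p\in U\setminus(S\cup W)$ is not loose, so it is seen by $p^+$ with $d=4$. Since $S\ne\emptyset$, going backwards around $Z$ shows that $U$ is 4-generated by $S\cup(U\cap W)$. Lemma 4 leaves at most $32^k$ possibilities for $U$. The lemma follows because $32\cdot50e<4400$. □

#### 2.3.3 A random background

Let $n$ be even. Choose a uniformly random partition of $V$ into pairs, and retain each pair independently with probability $1/2$. Let $\beta$ be the set of retained pairs, conditioned on there being at most $n/4$ of them. We regard pairs as 2-cycles, so $\beta$ is a feasible packing.

**Lemma 6.** For every set $E$ of pairs, $\Pr[\beta\cap E=\emptyset]\le2e^{-|E|/(4n)}$.

*Proof.* The conditioning event has probability at least $1/2$. It is therefore enough to prove the bound $e^{-|E|/(4n)}$ without conditioning. We prove this for the same experiment on any even number $r\le n$ of vertices, by induction on $r$. The case $r=0$ is trivial.

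Take a vertex of maximum degree $d$ in $E$. Reveal its partner and whether their pair is retained. With probability $d/(2(r-1))\ge d/(2n)$, this is a retained pair of $E$. Whatever the outcome, deleting the two vertices removes at most $2d$ pairs from $E$ and leaves the same experiment on $r-2$ vertices. The probability of retaining no pair of $E$ is thus at most

$$\Bigl(1-\frac d{2n}\Bigr)e^{-(|E|-2d)/(4n)}\le e^{-|E|/(4n)}.\qquad\square$$

*Proof of Theorem 2.* We show that $\mu(n,K)\ge n^{k-2}/C^k$ for an absolute constant $C\ge1$. Since $k\ge4$ implies $k\le2(k-2)$, the theorem then holds with $c=C^{-2}$.

**[Case $n\le4k$]** Fix a set of $k$ vertices. It carries $K!$ cycles of length $k$, each of which must be removed. Lemma 3 with an empty background gives

$$\mu(n,K)\ge K!/80^k. \tag{5}$$

This suffices, because $K!\ge k^{k-1}e^{-k}\ge(n/4)^{k-2}e^{-k}$.

**[Case $n>4k$]** Setting the variables at one vertex to zero shows that $\mu(n,K)\ge\mu(n-1,K)$. At the cost of doubling $C$, we may therefore assume that $n$ is even and $n\ge4k$.

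Draw $\beta$ as above. Let $B$ be the set of vertices that it leaves uncovered, so that $m=|B|\ge n/2\ge2k$. Draw $Z$ uniformly from the $k$-cycles in $B$, of which there are at least $(m/2)^k/k$. The packing $\beta\cup Z$ is always infeasible. We fix a valid inequality $ax\le b$ and bound the probability that $\beta\cup Z$ violates it.

Fix an order of all 2-cycles by nondecreasing weight. If $|\beta|\ge24$, let $f$ be the 24th member of $\beta$ in this order, let $R$ be the number of 2-cycles of $D$ that precede $f$, and put $\theta=\max\{0,-a(f)\}$. Otherwise put $R=\binom n2$ and $\theta=0$. In both cases at most $R$ of the 2-cycles have weight less than $-\theta$.

Let $J=\lfloor R/(96n)\rfloor$. If $J\ge l$ for an integer $l\ge1$, then the first $96nl$ of the 2-cycles include at most 23 members of $\beta$. Divided into 24 consecutive blocks of size $4nl$, they have a block that $\beta$ misses. Lemma 6 gives $\Pr[J\ge l]\le48e^{-l}$, and hence

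$$\mathbb E\,e^{J/2}\le48\sum_{l\ge0}e^{-l/2}<123. \tag{6}$$

Now fix $\beta$, and let $\omega$ be the maximum weight of a feasible packing in $B$. If $\theta>0$, delete the first 24 members of $\beta$, each of which has weight at most $-\theta$. Then add an optimal packing of $B$. The result is feasible, so

$$a(\beta)+24\theta+\omega\le b.$$

Consequently, if $\beta\cup Z$ violates the inequality, then $Z$ is heavy in the sense of Lemma 5.

That lemma applies with $t=192(k+J)$, since $tm\ge96n(J+1)>R$. By Lemma 3, each vertex set carries at most $80^k$ violating cycles. The conditional probability of a violation is therefore at most

$$\frac{80^k\cdot2tm^2(4400\,t/k)^k}{(m/2)^k/k}
=2k^2\cdot704000^k\Bigl(\frac tk\Bigr)^{k+1}m^{2-k}
\le C_0^{\,k}\,n^{2-k}\Bigl(1+\frac Jk\Bigr)^{2k},$$

where $C_0$ is an absolute constant. Moreover,

$$\Bigl(1+\frac Jk\Bigr)^{2k}\le16^k\Bigl(1+\frac J{4k}\Bigr)^{2k}\le16^ke^{J/2}.$$

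By (6), the inequality is violated with probability at most $123(16C_0)^kn^{2-k}$. Some inequality of an arc formulation must be violated in every outcome. The union bound gives $\mu(n,K)\ge n^{k-2}/\bigl(123(16C_0)^k\bigr)$, as required. □

**Corollary 1.** For fixed $K\ge3$, both $\mu(n,K)$ and the relaxation complexity of the CCMcP on the complete digraph are $\Theta(n^{K-1})$. For $n\ge4$,

$$(n-1)!/80^n\le\mu(n,n-1)\le(n-1)!.$$

*Proof.* The first statement follows from Theorems 1 and 2 and the comparison after Definition 1. In the second, the lower bound is (5). For the upper bound, take $x(Z)\le n-1$ for each Hamiltonian cycle $Z$. □

Thus forbidding Hamiltonian cycles takes $2^{\Theta(n\log n)}$ constraints in the arc variables, while requiring one takes $2^{\Theta(n)}$ [11].

## 3. The Cardinality Constrained Cycle and Chain Problem

Let $|P|=n$. We consider a complete pool, with all arcs between distinct vertices of $P$ and all arcs from $N$ to $P$. As in the SPLIT model [13, Model 2], binary variables $x$ describe the cycles and binary variables $y$ describe the chains. Write $y(S,T)$ for the sum of $y$ over the arcs from $S$ to $T$, and similarly for $x$. The degree and flow constraints are

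$$y(s,P)\le1,\qquad\forall s\in N,$$

$$y(N\cup P,i)+x(P,i)\le1,\qquad y(i,P)\le y(N\cup P,i),\qquad x(i,P)=x(P,i),\qquad\forall i\in P.$$

A binary solution consists of disjoint $x$-cycles, $y$-cycles and chains. It is feasible if it has no $y$-cycle and respects both caps. Let $\mu^*$ be the least number of further linear inequalities in $(x,y)$ that keep exactly the feasible binary solutions.

Long chains can be eliminated with one constraint per vertex set, regardless of the order of its vertices.

**Lemma 7.** Let $L\ge3$. A binary solution has no $y$-cycle and no chain with more than $L$ vertices if and only if it satisfies

$$y(U,U)\le|U|-1,\qquad\forall U\subseteq P,\ 2\le|U|\le L-2, \tag{7}$$

$$3y(U,U)+y(P\setminus U,U)+y(U,P\setminus U)\le3L-8,\qquad\forall U\subseteq P,\ |U|=L-2. \tag{8}$$

*Proof.* Suppose there is no $y$-cycle and no long chain. The subtour constraints (7) then hold. In (8), the $y$-arcs divide $U$ into $h\ge1$ paths, counting isolated vertices. We have $y(U,U)=L-2-h$, and at most $2h$ arcs of $y$ join $U$ and $P\setminus U$. The left-hand side is at most $3L-6-h$, which settles the case $h\ge2$. If $h=1$, a violation requires both a predecessor and a successor in $P\setminus U$. These are distinct, so the chain would contain $L$ vertices of $P$ as well as its altruistic donor. Hence (8) holds.

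Conversely, a $y$-cycle with at most $L-2$ vertices violates (7). A longer $y$-cycle, or a chain with more than $L$ vertices, contains a set $U$ of $L-2$ consecutive vertices with a predecessor and a successor in $P\setminus U$. For this set the left-hand side of (8) is $3(L-3)+2=3L-7$. □

**Theorem 3.** Let $q=\min\{|N|,n\}$, and suppose that $3\le K<n$ and $3\le L\le q$. On the complete pool,

$$\max\Bigl\{(cn)^{K-1},\ \frac1{4^Lq^2}\binom qL\Bigr\}\ \le\ \mu^*\ \le\ n^{K-1}+2\sum_{i=1}^{L-2}\binom ni .$$

In particular, if $K,L\ge3$ and $\varepsilon>0$ are fixed and $|N|\ge\varepsilon n$, then $\mu^*=\Theta\bigl(n^{\max\{K-1,L-2\}}\bigr)$.

*Proof.* Theorem 1 and Lemma 7 give the upper bound. Setting $y=0$ and applying Theorem 2 gives the first lower bound.

For the second, choose $Q\subseteq P$ with $|Q|=q$, and assign distinct donors $s_p\in N$ to the vertices $p\in Q$. Let $H$ be the arc set of a family of disjoint paths in $Q$. Extend it to a binary solution with $x=0$ by putting $y=1$ on $H$,

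$$y_{s_p,p}=1-y(Q,p),\qquad\forall p\in Q,$$

and $y=0$ elsewhere. This solution is feasible exactly when every path of $H$ has at most $L-1$ vertices. It depends affinely on the incidence vector of $H$. Each inequality of a formulation therefore becomes an inequality $a(H)\le b$ that holds whenever all paths have at most $L-1$ vertices.

Fix one such inequality. Let the list of $v\in Q$ consist of all $u\in Q\setminus\{v\}$, in a fixed order of nonincreasing $a_{uv}$. Suppose that a single path $(p_1,\dots,p_L)$ with vertex set $U$ violates the inequality.

For $2\le i\le L-1$, no vertex $u\notin U$ precedes $p_i$ on the list of $p_{i+1}$. Otherwise, replacing $(p_i,p_{i+1})$ by $(u,p_{i+1})$ would preserve the violation. It would also produce two disjoint paths with $i$ and $L-i+1$ vertices, both at most $L-1$, which is a contradiction.

Hence $U$ is 1-generated by $\{p_1,p_L\}$. By Lemma 4, at most $4^Lq^2$ sets $U$ arise from one inequality. Each of the $\binom qL$ subsets of size $L$ carries a path that must be removed, and the bound follows. □

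## 4. A numerical comparison of constraint counts

The instances in Table 3 of [13] are random digraphs of prescribed arc density, with $K=3$. With independent arcs of density $p$, the expected number of paths on $r$ vertices of $P$ is $n(n-1)\cdots(n-r+1)p^{r-1}$. Table 1 evaluates this for three of those settings. These are calculated counts. We have not run a solver, and fewer constraints need not give a better LP bound or a shorter solution time.

**Table 1.** Expected numbers of constraints that eliminate long cycles, for $K=3$.

| $n$ | Arc density | Roth et al. [14] | Constraint (8) of [13] | Constraint (2) |
|---|---|---|---|---|
| 310 | 4.64% | $9.0\times10^5$ | $6.4\times10^4$ | $4.4\times10^3$ |
| 202 | 11.42% | $2.4\times10^6$ | $1.1\times10^5$ | $4.6\times10^3$ |
| 330 | 12.12% | $2.1\times10^7$ | $5.2\times10^5$ | $1.3\times10^4$ |

## 5. Future research directions

For fixed $K$ and coefficients in $\{0,1,-1\}$, Theorems 1 and 2 leave a gap of order $\log n$. We also do not know whether $O(n^{K-1})$ constraints suffice when all of them must be facet-defining. Lifting Constraint (2) is a natural starting point. The constant 80 in Lemma 2 has not been optimised, and a smaller value would sharpen Corollary 1. Finally, the bounds of Theorem 3 can be far apart when altruistic donors are scarce, and the dependence of $\mu^*$ on $|N|$ in that range remains to be determined.
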